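\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RSS}{\mathrm{RSS}}

\title{\bf Short proofs of consistency for penalized credible regions with global-local shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized credible region method selects variables by minimizing a weighted $L_1$ norm over a posterior ellipsoid. Zhang and Bondell stated that, in linear regression of growing dimension, the Dirichlet-Laplace (DL) posterior is consistent, and that the method selects the true model under normal and global-local priors. We prove the first statement in full, without tests or Bessel functions, for errors that have only a finite variance. We show that the second statement is false under its stated assumptions, and give a short proof of a corrected version. The correction adds a minimum signal condition, which is sharp, and a limit on the shrinkage of the true signals. A single line segment inside the ellipsoid excludes all false positives. The argument does not need a well-conditioned posterior covariance, so it applies to the DL prior as well as the normal prior.
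\end{abstract}

\section{Introduction}

In a regression with many candidate predictors, one usually wants to know which coefficients are zero. We work with the linear model
\begin{equation}\label{model}
Y=X\beta+\varepsilon,
\end{equation}
with $n$ responses, a fixed $n\times p$ design $X$, and $p$ allowed to grow with $n$. A common Bayesian approach uses a global-local (GL) shrinkage prior \citep{PS}, which we write as
\begin{equation}\label{GL}
\beta\mid\sigma^2,\Delta\sim N(0,\sigma^2\Delta^{-1}),\qquad \Delta=\diag(\delta_1,\dots,\delta_p).
\end{equation}
The positive precisions $\delta_j$ may have any joint distribution independent of the error variance $\sigma^2$. The normal prior is the case $\Delta=\gamma I$, and the Dirichlet-Laplace (DL) prior of \citet{BPPD} is another example. Such priors give no exact zeros. \citet{BR} obtained zeros by looking for a sparse point in a credible region, and established selection consistency for the normal prior with $p$ fixed.

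\citet{ZB}, henceforth ZB, considered GL priors and diverging $p$. Their Theorem 2 gives posterior consistency for the DL prior. It is proved by combining Bessel function estimates with a criterion of \citet{ADLBS}, which uses exponentially powerful tests and assumes normal errors of known variance. Their Theorems 3 and 4 and Corollary 1 assert selection consistency for the normal, GL and DL priors. The argument runs through four lemmas, implicit differentiation on the boundary of the ellipsoid, and a reduction from GL priors to the normal prior. In later work, \citet{SL} obtained contraction rates for shrinkage priors with $p\ge n$ and normal errors of unknown variance, and \citet{YD} extended the selection argument of ZB to grouped predictors and variational posteriors.

This paper gives shorter, self-contained proofs. Posterior consistency is proved at full strength, with a rate. Selection consistency cannot be proved as ZB state it, because one example contradicts all three of their statements. We prove it under additional conditions on the smallest signal and on the shrinkage of the signals, and show that conditions of both kinds are needed. For the normal prior, they are weaker than two conditions that the proof in ZB uses without listing them. All references to ZB are to the arXiv version.

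Section \ref{sec:back} defines the selection rule, and Section \ref{sec:GL} collects facts about the priors. The results are stated in Section \ref{sec:theory}, discussed in Section \ref{sec:disc}, and proved in the Appendix.

\section{Background}\label{sec:back}

Posteriors are computed from the normal likelihood, whether or not the errors are normal. The parameter $\sigma^2$ is either fixed at its true value $\sigma_0^2$ or given an inverse gamma prior $\mathrm{IG}(a_1,b_1)$ with fixed $a_1,b_1>0$. Our results cover both cases.

Let $\hat\beta$ and $\Sigma$ be the posterior mean and covariance of $\beta$. The method takes a minimizer $\tilde\beta$ of
\begin{equation}\label{rule}
S(\beta)=\sum_{j=1}^p\frac{|\beta_j|}{\hat\beta_j^2}
\quad\text{over}\quad
\mathcal C_n=\{\beta:(\beta-\hat\beta)^T\Sigma^{-1}(\beta-\hat\beta)\le c_n\},
\end{equation}
and selects $\A_n=\{j:\tilde\beta_j\ne0\}$. We read $0/0$ as $0$ and $x/0$ as $\infty$ for $x>0$, so $\hat\beta_j=0$ forces $\tilde\beta_j=0$.

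\section{Global-Local Shrinkage Priors}\label{sec:GL}

\subsection{Motivation}

Suppose that $\tilde\beta$ uses an irrelevant predictor $j$. The ellipsoid is wide enough that we can move $\beta_j$ past zero, to $k|\hat\beta_j|$ on the other side with $k$ large, while returning the relevant coordinates to their posterior means. At the start of this move, coordinate $j$ lowers $S$ at rate at least $k/|\hat\beta_j|$. Each relevant coordinate $i$ raises $S$ at rate at most $1/|\hat\beta_i|$. The decrease dominates, so $\tilde\beta$ was not a minimizer.

Comparing $S(\tilde\beta)$ with its value at another point of the ellipsoid is an idea of \citet{BR} and of Lemma 4 in ZB. Their comparison point vanishes on the irrelevant coordinates, and the comparison shows only that those coordinates of $\tilde\beta$ are small. Moving past zero shows directly that they vanish.

\subsection{Dirichlet-Laplace Priors}

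Under the DL prior, the $\beta_j$ are conditionally independent Laplace variables with scales $\sigma\phi_j\tau$. Here $\phi\sim\mathrm{Dir}(a,\dots,a)$ and, independently, $\tau$ is gamma with shape $pa$ and rate $1/2$. As noted by \citet{BPPD}, the products $\xi_j=\phi_j\tau$ are i.i.d.\ gamma with shape $a$ and rate $1/2$. A Laplace law is a normal scale mixture, so (\ref{GL}) holds with i.i.d.\ $\delta_j$. The variables $\eta_j=\beta_j/\sigma$ are i.i.d.\ and independent of $\sigma$, with density
\begin{equation}\label{density}
f(x)=\frac{1}{2^{1+a}\Gamma(a)}\int_0^\infty \xi^{a-2}e^{-|x|/\xi-\xi/2}\,d\xi .
\end{equation}

\subsection{Computation of Posteriors}

Put $G=X^TX$, and write $\E_Y$ and $\Cov_Y$ for posterior moments. By conjugacy,
\[
\beta\mid\sigma^2,\Delta,Y\sim N(m,\sigma^2V),\qquad V=(G+\Delta)^{-1},\qquad m=VX^TY .
\]
The vector $m$ minimizes $\|Y-X\beta\|^2+\beta^T\Delta\beta$. If $W$ is the minimum value and $\RSS$ is the least squares residual sum of squares, then
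\begin{equation}\label{ridge}
\Delta m=X^T(Y-Xm),\quad W=Y^T(Y-Xm),\quad \RSS\le\|Y-Xm\|^2\le W\le\|Y\|^2 .
\end{equation}
Let $v=\E(\sigma^2\mid\Delta,Y)$. It equals $\sigma_0^2$ if the variance is fixed, and $(2b_1+W)/(n+2a_1-2)$ otherwise. Replacing $W$ by $\RSS$ gives a positive lower bound $v_0\le v$ that does not depend on $\Delta$. Thus, with $\succeq$ denoting the positive semidefinite order,
\begin{equation}\label{moments}
\hat\beta=\E_Ym,\qquad \Sigma=\E_Y(vV)+\Cov_Y(m)\succeq v_0\,\E_YV .
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

Let $\beta^0$ be the true coefficient vector, $\A^0$ its support, and $q=|\A^0|$. Let $d_1\ge\dots\ge d_p$ be the eigenvalues of $G/n$. We mostly suppress dependence on $n$. The assumptions of ZB are the following.
\begin{enumerate}[label=(A\arabic*)]
\item The errors are i.i.d.\ from a fixed law with mean $0$ and variance $\sigma_0^2\in(0,\infty)$.
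\item $0<d_{\min}<\liminf d_p\le\limsup d_1<d_{\max}<\infty$.
\item $\max_j|\beta_j^0|\le M$ for a constant $M$.
\item $p=o(n/\log n)$.
\item $\sum_{j\in\A^0}|\beta_j^0|^{-1}\le C_0\sqrt{n/p}$ and $\sum_{j\in\A^0}|\beta_j^0|^{-2}\le C_1n/(p\sqrt{\log n})$.
\end{enumerate}
Let $\bar\beta$ be the least squares estimator and $L(\beta)=\|X(\beta-\bar\beta)\|^2$, so that $\|Y-X\beta\|^2=\RSS+L(\beta)$. We have $\E L(\beta^0)=\sigma_0^2p$ and $\E\|X^T\varepsilon\|^2=\sigma_0^2\tr G$. Hence (A1), (A2) and $p=o(n)$ give
\begin{equation}\label{noise}
L(\beta^0)=O_P(p),\qquad \|X^T\varepsilon\|^2=O_P(np),\qquad
\frac{\|\varepsilon\|^2}{n},\ \frac{\RSS}{n},\ v_0\ \xrightarrow{P}\ \sigma_0^2 .
\end{equation}
The proofs use nothing else about the errors.

\subsection{Posterior Consistency}

The posterior is consistent if $P(\|\beta-\beta^0\|>r\mid Y)\to0$ in probability for each $r>0$. The first assertion below is Theorem 2 of ZB.

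\begin{theorem}\label{thm:post}
Assume (A1)--(A3), $p=o(n)$ and $q=o(n/\log n)$. Let $a=C/(pn^\rho\log n)$ with $C,\rho>0$. Then the DL posterior is consistent. More precisely, there is a constant $K$ such that, with probability tending to one, for all $0<r\le1$,
\begin{equation}\label{tail}
P(B_r\mid Y)\le\exp\Big[K\{L(\beta^0)+p+(q+1)\log n\}-nr^2/K\Big],
\end{equation}
where $B_r=\{\|\beta-\beta^0\|>r\}\cup\{\sigma\notin[\sigma_0/4,4\sigma_0]\}$.
\end{theorem}

The posterior therefore contracts at rate $[\{p+(q+1)\log n\}/n]^{1/2}$. With known variance, the proof gives (\ref{tail}) for every $Y$ once $n$ is large. If the errors are also normal, then $P\{L(\beta^0)>x\sigma_0^2n\}\le2^{p/2}e^{-xn/4}$, and the Borel-Cantelli lemma gives the almost sure consistency considered by \citet{ADLBS}.

The normal prior needs even less. The minimizing property of $m$ gives
\begin{equation}\label{normalpost}
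W\le\|\varepsilon\|^2+\gamma\|\beta^0\|^2,\qquad
\E_YL(\beta)\le L(m)+vp\le L(\beta^0)+\gamma\|\beta^0\|^2+vp .
\end{equation}
So, under (A1), (A2) and $p=o(n)$, its posterior is consistent whenever $\gamma\|\beta^0\|^2=o(n)$. This contains Theorem 1 of ZB, whose hypotheses give (A3) and $\gamma q=o(n)$.

\subsection{Selection Consistency}

As in ZB, we assume from now on that $c_n/(p\log n)\to c\in(0,\infty)$. ZB assert that (A1)--(A5) imply $P(\A_n=\A^0)\to1$ for the normal prior with $\gamma=o(n)$, for GL priors with a consistent posterior, and for the DL prior of Theorem \ref{thm:post}. This can fail in two ways.

\begin{proposition}\label{prop}
Assume (A1), (A2) and (A4).
\begin{enumerate}[label=(\roman*)]
\item If $\limsup\|X\beta^0\|^2/c_n<\sigma_0^2$, then $P(\A_n=\emptyset)\to1$ under every prior (\ref{GL}).
\item Let $p=\lfloor n^{1/4}\rfloor$ and $\beta^0=(1,0,\dots,0)^T$. Let $G/n$ be the identity matrix with its $(1,2)$ and $(2,1)$ entries changed to $1/2$. Under the normal prior with $\gamma=n^{3/4}$, $P(2\in\A_n)\to1$.
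\end{enumerate}
\end{proposition}

To apply (i), take
\begin{equation}\label{example}
p=\lfloor n^{1/4}\rfloor,\qquad G=nI,\qquad \beta^0=\big(\sigma_0\sqrt{\theta c_n/n},0,\dots,0\big)^T,
\end{equation}
with $0<\theta<1$. Assumptions (A1)--(A5) hold, and the posterior is consistent for the DL prior and for the normal prior with $\gamma=1$. Yet the signal is missed with probability tending to one. This contradicts Theorems 3 and 4 and Corollary 1 of ZB. We therefore add the following assumption, which is vacuous if $q=0$.
\begin{enumerate}[label=(A\arabic*),start=6]
\item $\beta_{\min}:=\min_{j\in\A^0}|\beta_j^0|\ge\sigma_0\sqrt{c_n/(nd_{\min})}$.
\end{enumerate}
In (ii), all of (A1)--(A6) hold, $\gamma=o(n)$, and the posterior is consistent. There, shrinking the signal transfers part of its effect to a correlated predictor. So the shrinkage must be limited as well.

\begin{theorem}\label{thm:normal}
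Assume (A1)--(A5), and use the normal prior with $\gamma=O(n)$ and $\gamma\|\beta^0\|=O(\sqrt{np})$. Then $P(\A_n\subseteq\A^0)\to1$. If (A6) also holds, then $P(\A_n=\A^0)\to1$.
\end{theorem}

The proof of Lemma 1 in ZB uses $\gamma\|\beta^0\|=o(\sqrt n)$, and the proof of their Theorem 3 treats the signals as bounded away from zero. These imply our two added conditions. Also, (A3) and (A5) give
\begin{equation}\label{norm}
\|\beta^0\|^2\le M^4\sum_{j\in\A^0}|\beta_j^0|^{-2}=o(n/p),
\end{equation}
so Theorem \ref{thm:normal} allows the default $\gamma=p$ suggested by ZB.

For a general prior, the role of $\gamma\beta^0$ is played by the vector $t$ with entries
\[
t_j=\delta_jm_j\quad(j\in\A^0),\qquad t_j=0\quad(j\notin\A^0).
\]

\begin{theorem}\label{thm:GL}
Assume (A1)--(A5), and use any prior (\ref{GL}) with $\E_Y\|t\|^2=O_P(np)$. Then $P(\A_n\subseteq\A^0)\to1$. If also (A6) holds and $\tr\Cov_Y(t)=o_P(n)$, then $P(\A_n=\A^0)\to1$.
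\end{theorem}

Unlike the reduction in ZB, this does not ask for the precisions of the irrelevant predictors to be $o(n)$. For the DL prior, both conditions on $t$ can be deduced from (\ref{tail}).

\begin{corollary}\label{cor}
Assume (A1)--(A6), and use the DL prior of Theorem \ref{thm:post}. If $n\beta_{\min}^2\ge K_0\,q\log n$ for a sufficiently large constant $K_0$, then $P(\A_n=\A^0)\to1$.
\end{corollary}

The last condition follows from (A6) when $q=o(p)$. In general it asks at most for a larger constant in (A6), since $q\le p$. The constant in (A6) cannot be lowered. Indeed, if $\theta>1$ in (\ref{example}), then (A6) holds with $d_{\min}=1/\theta$. So for the DL prior, and for the normal prior with $\gamma=1$, selection in (\ref{example}) is consistent when $\theta>1$ and inconsistent when $\theta<1$.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:post} bounds the denominator of Bayes' formula by the prior mass of a small set, as in \citet{Sch} and \citet{ADLBS}. Bounds that use prior mass without tests are also familiar from \citet{Zh} and \citet{DT}, and we claim no novelty for that principle. Here the likelihood is an explicit function of the distance to $\bar\beta$, so the numerator can be bounded pointwise. This is why normal errors are not needed.

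For selection, Lemma \ref{lem:segment} and two norm bounds replace the four lemmas and the differentiation argument that ZB use for the normal prior. The same lemma handles GL priors, because it involves $\Sigma^{-1}$ only in the directions of the irrelevant predictors. We have not shown that the condition on $\Cov_Y(t)$ is necessary, nor found the best constant in Corollary \ref{cor} when $q$ is of order $p$.

\section*{Appendix: Proofs}

Throughout, $n$ is large, and ``w.h.p.'' means with probability tending to one. The letter $K'$ denotes a positive constant that may change between occurrences. Like $K$ and $K_0$, it depends only on $\sigma_0,d_{\min},d_{\max},M,C,\rho,a_1,b_1$.

\begin{lemma}\label{lem:f}
For $0<a\le1/2$ and $x\ne0$, the density (\ref{density}) satisfies
\[
\frac{a}{18}\,|x|^{a-1}e^{-|x|}\le f(x)\le2a\,|x|^{a-1}.
\]
\end{lemma}

\begin{proof}
Substituting $\xi=|x|/u$ gives
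\[
f(x)=\frac{a|x|^{a-1}}{2^{1+a}\Gamma(1+a)}\int_0^\infty u^{-a}e^{-u-|x|/(2u)}\,du .
\]
The denominator lies in $[1,3]$. The integral is at most $\Gamma(1-a)<2$, and its part over $[1/2,1]$ is at least $e^{-|x|}/6$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:post}]
Put $s^2=\sigma_0^2$ if the variance is fixed, and $s^2=\RSS/n$ otherwise. By (\ref{noise}), we may assume $\sigma_0/2\le s\le2\sigma_0$. In both cases the likelihood is proportional to $e^{-\ell}$, where
\[
\ell(\beta,\sigma)=\frac{L(\beta)}{2\sigma^2}+\frac n2\,g\Big(\frac{s^2}{\sigma^2}\Big),\qquad g(x)=x-1-\log x\ge0 .
\]
Let $\Pi$ be the prior, let $h=n^{-1/2}$, and let
\[
U=\{s^2\le\sigma^2\le s^2(1+1/n),\ \ |\beta_j-\beta_j^0|\le\sigma h\text{ for all }j\}.
\]
Bayes' formula gives
\begin{equation}\label{ratio}
P(B_r\mid Y)\le\exp\Big(\sup_U\ell-\inf_{B_r}\ell\Big)\Big/\Pi(U).
\end{equation}

On $U$ we have $L(\beta)\le2L(\beta^0)+2d_{\max}p\sigma^2$ and $g(s^2/\sigma^2)\le1/n$. Hence $\ell\le K'\{L(\beta^0)+p\}$.

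On $B_r$ there are two cases. If $\sigma\notin[\sigma_0/4,4\sigma_0]$, then $s^2/\sigma^2\notin[1/4,4]$, so $g(s^2/\sigma^2)>1/2$ and $\ell\ge n/4\ge nr^2/4$. Otherwise $\|\beta-\beta^0\|>r$, and
\[
32\sigma_0^2\,\ell\ge L(\beta)\ge nd_{\min}r^2/2-L(\beta^0).
\]

It remains to bound $\Pi(U)$. The condition on $\sigma^2$ has prior probability at least $1/(K'n)$. Given such a $\sigma$, each $\eta_j$ must lie within $h$ of $\beta_j^0/\sigma$. For $j\notin\A^0$, Lemma \ref{lem:f} bounds this probability below by $e^{-h}h^a/9\ge1/10$, since $a\log n\to0$. For $j\in\A^0$, it gives the lower bound $ah/K'\ge n^{-\rho-3}$, since $|\beta_j^0/\sigma|\le2M/\sigma_0$. By independence,
\[
-\log\Pi(U)\le K'\{p+(q+1)\log n\}.
\]
Inserting the three bounds in (\ref{ratio}) proves (\ref{tail}). The expression in braces in (\ref{tail}) is $o_P(n)$, which proves consistency.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
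(i) Since $V\preceq G^{-1}$, we have $m^TV^{-1}m=Y^TXVX^TY\le\|X\bar\beta\|^2$. Put $x=\Sigma^{-1}\hat\beta$ and $Q=x^T\hat\beta=x^T\Sigma x$. By the Cauchy-Schwarz inequality and (\ref{moments}),
\[
Q^2\le\E_Y(x^Tm)^2\le\|X\bar\beta\|^2\,x^T(\E_YV)x\le\|X\bar\beta\|^2Q/v_0 .
\]
Thus $Q\le\{\|X\beta^0\|+O_P(\sqrt p)\}^2/v_0<c_n$ w.h.p. Then $0\in\mathcal C_n$, and so $\tilde\beta=0$.

(ii) For any normal prior,
\begin{equation}\label{normal}
\hat\beta-\beta^0=(G+\gamma I)^{-1}(X^T\varepsilon-\gamma\beta^0),\qquad \Sigma=v(G+\gamma I)^{-1}.
\end{equation}
In the example, this and (\ref{noise}) give
\[
\hat\beta_2=\frac{n^{-1/4}/2}{(1+n^{-1/4})^2-1/4}+O_P(n^{-3/8}).
\]
Also $v=O_P(1)$ by (\ref{normalpost}), so $\mathcal C_n$ has diameter $O_P(n^{-3/8}\sqrt{\log n})$. Hence, w.h.p., every point of $\mathcal C_n$ has $\beta_2>0$.
\end{proof}

\begin{lemma}\label{lem:segment}
Let $R$ be the maximum of $u^T\Sigma^{-1}u$ over all $u$ that vanish on $\A^0$ and satisfy $|u_j|\le|\hat\beta_j|$ for $j\notin\A^0$. If (A5) holds, $\|\hat\beta-\beta^0\|=O_P(\sqrt{p/n})$ and $R=O_P(p)$, then $P(\A_n\subseteq\A^0)\to1$.
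\end{lemma}

\begin{proof}
Let $k=(\log n)^{1/4}$. The second part of (A5) gives $\beta_{\min}\ge k\sqrt{p/(C_1n)}$. So w.h.p.\ $|\hat\beta_j|\ge|\beta_j^0|/2$ for all $j\in\A^0$. With $\operatorname{sign}(0)=0$, define
\[
\beta_j^*=\hat\beta_j\quad(j\in\A^0),\qquad \beta_j^*=-k|\hat\beta_j|\operatorname{sign}(\tilde\beta_j)\quad(j\notin\A^0).
\]
Then $(\beta^*-\hat\beta)^T\Sigma^{-1}(\beta^*-\hat\beta)\le(k+1)^2R=o_P(c_n)$. Hence w.h.p.\ the segment from $\tilde\beta$ to $\beta^*$ lies in $\mathcal C_n$. For $\lambda>0$ so small that no nonzero coordinate of $\tilde\beta$ changes sign,
\[
0\le\frac{S\{(1-\lambda)\tilde\beta+\lambda\beta^*\}-S(\tilde\beta)}{\lambda}
\le\sum_{j\in\A^0}\frac1{|\hat\beta_j|}-\sum_{j\in\A_n\setminus\A^0}\frac{k}{|\hat\beta_j|}.
\]
By the first part of (A5), the first sum is at most $2C_0\sqrt{n/p}$. Any $j\in\A_n\setminus\A^0$ would therefore satisfy $\|\hat\beta-\beta^0\|\ge|\hat\beta_j|\ge k\sqrt{p/n}/(2C_0)$. Since $k\to\infty$, the probability of this tends to zero.
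\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:normal}]
By (\ref{normal}) and (\ref{noise}), $\|\hat\beta-\beta^0\|=O_P(\sqrt{p/n})$. By (\ref{norm}), $\gamma\|\beta^0\|^2=o(n)$, so (\ref{normalpost}) and $v\ge v_0$ give $v\to\sigma_0^2$ in probability. Then $R\le(nd_{\max}+\gamma)\|\hat\beta-\beta^0\|^2/v=O_P(p)$, and Lemma \ref{lem:segment} gives the first assertion. Since $\tilde\beta\in\mathcal C_n$,
\[
\|\tilde\beta-\beta^0\|\le\sqrt{vc_n/(nd_p)}+O_P(\sqrt{p/n})=\{\sigma_0+o_P(1)\}\sqrt{c_n/(nd_p)} .
\]
Under (A6), this is less than $\beta_{\min}$ w.h.p., because $\liminf d_p>d_{\min}$. Thus no signal is set to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:GL}]
\emph{No false positives.} Put $e=m-\beta^0$, so that $Ge+\Delta m=X^T\varepsilon$. Taking the inner product with $e$, and using $e_j=m_j$ for $j\notin\A^0$, gives
\[
e^TGe+\sum_{j\notin\A^0}\delta_jm_j^2=e^T(X^T\varepsilon-t).
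\]
It follows that $\|e\|\le\|X^T\varepsilon-t\|/(nd_{\min})$, and then that both sides are at most $\|X^T\varepsilon-t\|^2/(nd_{\min})$. By (\ref{noise}) and the hypothesis on $t$,
\begin{equation}\label{energy}
\E_Y\Big(nd_{\max}\|e\|^2+\sum_{j\notin\A^0}\delta_jm_j^2\Big)=O_P(p).
\end{equation}
In particular, $\|\hat\beta-\beta^0\|=\|\E_Ye\|=O_P(\sqrt{p/n})$.

Let $D_j=\E_Y\{(nd_{\max}+\delta_j)^{-1}\}$. Since $V\succeq(nd_{\max}I+\Delta)^{-1}$, (\ref{moments}) gives $\Sigma\succeq v_0\diag(D_1,\dots,D_p)$. By the Cauchy-Schwarz inequality, $\hat\beta_j^2\le D_j\,\E_Y\{(nd_{\max}+\delta_j)m_j^2\}$. Therefore (\ref{energy}) gives
\[
R\le\frac1{v_0}\sum_{j\notin\A^0}\frac{\hat\beta_j^2}{D_j}=O_P(p),
\]
and Lemma \ref{lem:segment} proves the first assertion.

\emph{No false negatives.} By (\ref{ridge}),
\[
W=\varepsilon^T(Y-Xm)+t^T\beta^0\le\tfrac12\|\varepsilon\|^2+\tfrac12W+\|t\|\,\|\beta^0\| .
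\]
With (\ref{norm}), this gives $\E_YW\le\|\varepsilon\|^2+o_P(n)$, and hence $\E_Yv\le\sigma_0^2+o_P(1)$.

Let $u=\tilde\beta-\hat\beta$, and let $z$ agree with $u$ on $\A^0$ and vanish elsewhere. On the event $\A_n\subseteq\A^0$ we have $\|u-z\|\le\|\hat\beta-\beta^0\|$, so $\|X(u-z)\|=O_P(\sqrt p)$. Since $GVG\preceq G$ and $z^TGm=z^TX^TY-z^Tt$, (\ref{moments}) gives
\[
z^TG\Sigma Gz\le(\E_Yv)\|Xz\|^2+z^T\Cov_Y(t)z\le\{\sigma_0^2+o_P(1)\}\|Xz\|^2 .
\]
As $u^T\Sigma^{-1}u\le c_n$, the Cauchy-Schwarz inequality yields
\[
\|Xz\|^2-\|Xz\|\,\|X(u-z)\|\le z^TGu\le\{\sigma_0+o_P(1)\}\sqrt{c_n}\,\|Xz\| .
\]
Thus $\|Xz\|\le\{\sigma_0+o_P(1)\}\sqrt{c_n}$, and
\[
\|\tilde\beta-\beta^0\|\le\|z\|+\|\hat\beta-\beta^0\|\le\{\sigma_0+o_P(1)\}\sqrt{c_n/(nd_p)} .
\]
By (A2) and (A6), this is less than $\beta_{\min}$ w.h.p.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
By Theorem \ref{thm:GL}, it suffices to show that $\E_Y\|t\|^2=o_P(n)$. We may assume $q\ge1$. Theorem \ref{thm:post} applies because of (A4). Take $K_0=16K(K+2)$ and $r=\min(1,\beta_{\min}/2)$. Then $nr^2\ge K_0q(\log n)/4$, and $p=o(nr^2)$ by (A4) and (A6). Hence, w.h.p., (\ref{tail}) gives
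\[
P(B_r\mid Y)\le\exp\{2Kq\log n-nr^2/(2K)\}\le n^{-4}.
\]

The law of $\delta_j$ given $(\beta,\sigma,Y)$ is its prior law given $\eta_j$. Since $f(x)$ is the prior mean of $(\delta_j/2\pi)^{1/2}e^{-\delta_jx^2/2}$, Bayes' formula and Lemma \ref{lem:f} give
\[
\E\big(e^{3\delta_j\eta_j^2/8}\mid\beta,\sigma,Y\big)=\frac{f(\eta_j/2)}{f(\eta_j)}\le72\,e^{|\eta_j|}.
\]
Outside $B_r$, both $\sigma$ and $|\eta_j|$ are bounded by constants, and $|\beta_j|\ge|\beta_j^0|/2$ for $j\in\A^0$. Now $\delta_j^2\beta_j^2=\sigma^4(\delta_j\eta_j^2)^2/\beta_j^2$, and $x^2\le4e^{3x/8}$ for $x\ge0$. So, outside $B_r$,
\[
\E(\delta_j^2\beta_j^2\mid\beta,\sigma,Y)\le K'|\beta_j^0|^{-2}\qquad(j\in\A^0).
\]

By (\ref{ridge}), for every $\Delta$ we have $\|t\|^2\le nd_{\max}\|Y\|^2=O_P(n^2p)$, which is at most $n^3$ w.h.p. Given $(\Delta,Y)$, the law of $\beta_j$ is symmetric about $m_j$, so $|\beta_j|\ge|m_j|$ with probability at least $1/2$. Therefore, w.h.p.,
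\[
\E_Y\|t\|^2\le2\sum_{j\in\A^0}\E_Y\min(\delta_j^2\beta_j^2,\,n^3)
\le K'\sum_{j\in\A^0}|\beta_j^0|^{-2}+2qn^3P(B_r\mid Y).
\]
The first term is $o(n)$ by (A5), and the second is at most $2q/n$.
\end{proof}

\end{document}
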